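\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ys}{\mathsf{Y}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{The rate of sparseness of g-convex polynomials}
\author{Claude}
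\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-convex function may become geodesically convex (g-convex) once the metric is changed. This paper measures how often that happens for polynomials. Among real polynomials of degree at most $d$ in $n$ variables lying in the unit ball of the Frobenius norm, let $\delta_{n,d}$ be the proportion that are g-convex for some Riemannian metric on $\R^n$. We prove three results. \emph{(1)} For every fixed even $d\ge4$ and every fixed odd $d\ge49$, we have $-\log\delta_{n,d}\sim c_d\,n^{\lfloor d/2\rfloor+1}$ as $n\to\infty$, with an explicit constant $c_d$. \emph{(2)} For every fixed $n$, the order of $-\log\delta_{n,d}$ as $d\to\infty$ is $d^{(n-1)/2}\log d$. \emph{(3)} For fixed even $d\ge4$ and large $n$, the proportion of convex polynomials lies between $\delta_{n,d}^{C}$ and $\delta_{n,d}^{5/4}$, where $C$ depends only on $d$.
\end{abstract}
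\maketitle

\section{Introduction}
A function on a Riemannian manifold is g-convex if it is convex along every geodesic. In geometry, such functions restrict the topology of the underlying space \cite{BO69}. In optimization, they explain why certain non-convex problems are tractable \cite{Udriste94,Vishnoi18}. Examples include problems on positive definite matrices \cite{SH15} and norm minimization on group orbits \cite{BFGOWW19}. Since the metric may be adapted to the function, one might hope that this approach reaches a substantial share of all objective functions.

Wang and Ye \cite{WY24} gave evidence to the contrary. They classified the univariate, quadratic, monomial and additively separable polynomials that are g-convex for some connection, and they estimated the density of such polynomials in each family. Their estimates concern two limits: large degree \cite[Theorem~5.12]{WY24} and many variables \cite[Theorem~6.7]{WY24}. This leads to the following question about the whole space of polynomials.

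\begin{problem}\label{prob}
What proportion of the polynomials of degree at most $d$ in $n$ variables are g-convex for some Riemannian metric? How does it compare with the proportion of convex polynomials?
\end{problem}

We measure proportions by volume in the unit ball of the Frobenius norm, and we denote the first proportion by $\delta_{n,d}$. Two cases reduce to classical questions. For $n=1$, one asks that a random polynomial have at most one real zero, and probabilities of this kind decay like a power of $d$ \cite{DPSZ02,DM15}. For $d=2$, one asks that a Gaussian symmetric matrix be positive definite, so $-\log\delta_{n,2}\sim(\log3)n^2/4$ \cite{DM06}. (The value $2^{-\binom{n+1}{2}}$ in \cite{WY24} is the one for the ball of the operator norm.) For general $n$ and $d$, Dedieu and Malajovich \cite{DM08} bounded the expected numbers of critical points and of minima in a closely related Gaussian model. Problem~\ref{prob} concerns the rare event that all saddles and maxima are absent, and these expectations do not determine its probability.

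\subsection*{Main results}
We first show that almost every polynomial which is g-convex for some connection is g-convex for a complete Riemannian metric (cf.~Proposition~\ref{prop:criterion}). Hence connections, metrics and complete metrics all give the same density. We then study the two limits.

For many variables, put $m\coloneqq\lfloor d/2\rfloor$ and
\begin{equation}\label{eq:alpha}
\alpha_d\coloneqq
\begin{cases}
\displaystyle\min_{z>0}\Big(1+\frac dz\Big)\log(1+z)&\text{if $d$ is even},\\[2mm]
\log(d-1)&\text{if $d$ is odd}.
\end{cases}
\end{equation}
For \emph{every even $d\ge4$ and every odd $d\ge49$}, we prove (cf.~Theorems~\ref{thm:even} and \ref{thm:odd}) that
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{-\log\delta_{n,d}}{n^{m+1}}=\frac{\alpha_d}{2\,(2m-1)!!}.
\end{equation}
For instance, $-\log\delta_{n,4}\sim c_4n^3$ with $c_4\approx0.536$. For even $d$, the number $\sqrt{\alpha_d}$ is the ground state energy of the spherical $d$-spin glass. For odd $d$ with $3\le d\le47$, we prove only that the upper limit in \eqref{eq:main} is at most the right-hand side.

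For fixed even $d\ge4$, we also show that the density of convex polynomials lies between $\delta_{n,d}^{C}$ and $\delta_{n,d}^{81/64-o(1)}$, where $C$ depends only on $d$ (cf.~Theorem~\ref{thm:convex}). Thus, in many variables, \emph{almost no g-convex polynomial is convex, yet the freedom to choose a metric improves the exponent of the density only by a bounded factor}.

For large degree of either parity and \emph{every fixed $n\ge1$}, we prove (cf.~Theorem~\ref{thm:degree}) that
\begin{equation}\label{eq:main2}
-\log\delta_{n,d}\asymp d^{(n-1)/2}\log d.
\end{equation}

For even $d\ge4$, formula \eqref{eq:main} also holds for the solid angle of the cone of non-negative forms. Blekherman \cite{Blekherman06} found the volume radius of a base of this cone up to constant factors. The exact constant in \eqref{eq:main} requires a lower-tail estimate for the ground state energy at a speed above $n^{m+1}$, whereas Huang and Sellke \cite{HS23} obtain speed at least $n^2$ for general spherical models. For odd $d$, the density $\delta_{n,d}$ is the probability that a random gradient system has no real solution. Subag \cite{Subag23} studied the existence of real solutions, with probability tending to one, for systems of independent equations.

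Each of our upper bounds for $\delta_{n,d}$ comes from showing that a typical polynomial is far from the relevant set and then applying Gaussian concentration. Nazarov and Sodin \cite{NS09} used this scheme for nodal domains, and Lemma~\ref{lem:degree-upper} follows them closely. Lemma~\ref{lem:even-moment} is a smoothed version of Subag's second moment computation for critical points \cite{Subag17}.

\section{Preliminaries}
\subsection{Notations}
Let $\Hs_k$ be the space of real forms of degree $k$ in $n$ variables. The \emph{Frobenius norm} $\|h\|$ of $h\in\Hs_k$ is the Euclidean norm of the symmetric tensor representing $h$. We write $f\in\R[x_1,\dots,x_n]_{\le d}$ as $f=\sum_{k=0}^dh_k$ with $h_k\in\Hs_k$, and we set $\|f\|^2\coloneqq\sum_k\|h_k\|^2$.

Connections and metrics are smooth, and connections are torsion-free. A smooth function $f$ is g-convex for a connection $\nabla$ if and only if $\Hess_\nabla f\succeq0$. As in \cite{WY24}, let $A_{n,d}$ be the set of polynomials of degree at most $d$ that are g-convex for some connection on $\R^n$. It is Lebesgue measurable by Proposition~\ref{prop:criterion} below. Since it is a cone,
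\[
\delta_{n,d}\coloneqq\frac{\Vol\{f\in A_{n,d}:\|f\|\le1\}}{\Vol\{f:\|f\|\le1\}}=\gamma(A_{n,d}).
\]
Here and below, $\gamma$ is the standard Gaussian measure of the Euclidean space under discussion, and a \emph{random} element of that space has law $\gamma$.

We denote by $\Sp$ the unit sphere of $\R^n$, by $\sigma$ its uniform probability measure, and by $\|\cdot\|_2$ the norm of $L^2(\sigma)$. The gradient $\grad$ and the derivatives $D^j$ are Euclidean, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The component of $\grad h(x)$ in $x^\perp$ is written $\grad^\perp h(x)$.

The letters $c,C$ denote positive constants. In Sections~\ref{sec:even} and \ref{sec:odd}, the degree is fixed, $n$ is large, and constants are independent of $n$. In Section~\ref{sec:degree}, the roles of $n$ and $d$ are exchanged.

\subsection{Forms on the sphere}
We refer to \cite{AH12} for spherical harmonics. Put $\ell_x\coloneqq\ip{x}{\cdot}$. For $h\in\Hs_k$ we have $\ip{h}{\ell_x^k}=h(x)$ and $|D^jh(x)|\le k^j\|h\||x|^{k-j}$. In particular, a random $h\in\Hs_k$ has covariance $\ip xy^k$.

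Let $\Ys_j\subseteq\Hs_j$ be the space of harmonic forms. The decomposition $\Hs_k=\bigoplus_j|x|^{k-j}\Ys_j$, taken over $j\le k$ with $j\equiv k\pmod2$, is orthogonal for both $\|\cdot\|$ and $\|\cdot\|_2$. By the Funk--Hecke formula,
\begin{equation}\label{eq:FH}
\|h\|_2^2=\frac{k!}{(k-j)!!\;n(n+2)\cdots(n+k+j-2)}\,\|h\|^2,\qquad h\in|x|^{k-j}\Ys_j.
\end{equation}
For fixed $k$, this factor has order $n^{-(k+j)/2}$. For even $k$, put
\[
\mu_k\coloneqq\int x_1^k\,d\sigma=\frac{(k-1)!!}{n(n+2)\cdots(n+k-2)}.
\]
Then \eqref{eq:FH} gives
\begin{equation}\label{eq:norms}
\big\||x|^k\big\|^2=\frac1{\mu_k},\qquad\big\|\ip bx|x|^{k}\big\|^2=\frac{|b|^2}{n\mu_{k+2}}\quad(b\in\R^n).
\end{equation}
The spherical Laplacian has eigenvalue $-j(j+n-2)$ on $\Ys_j$. By induction on $i$, it follows that
\begin{equation}\label{eq:Bernstein}
\int|D^ih|^2\,d\sigma\le C_k\,n^i\|h\|_2^2,\qquad h\in\Hs_k.
\end{equation}
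The covariance of a random element of $\Ys_k$ at $x,y\in\Sp$ is $\xi(\ip xy)$, where $\xi$ is the monic Gegenbauer polynomial. For fixed $k$, it has the form
\begin{equation}\label{eq:Gegenbauer}
\xi(q)=q^k+\sum_{1\le j\le k/2}O(n^{-j})\,q^{k-2j}.
\end{equation}
Finally, under $\sigma\otimes\sigma$ the density of $q=\ip xy$ is at most $\sqrt n\,(1-q^2)^{(n-3)/2}$ for $n\ge2$.

\subsection{Gaussian measures}
We freely use Gaussian concentration for Lipschitz functions, Dudley's entropy bound, the semicircle law and the Kac--Rice formula \cite{Vershynin18,AGZ10,AW09}. We also need the following facts about Borel sets $K,K'$ in a Euclidean space.
\begin{itemize}
\item[$\diamond$] If $K\neq\emptyset$, then by \cite{Maurey91},
\begin{equation}\label{eq:Maurey}
\gamma(K)\int e^{\dist(f,K)^2/4}\,d\gamma(f)\le1.
\end{equation}
\item[$\diamond$] We have $\gamma(K+u)=e^{-\|u\|^2/2}\int_Ke^{-\ip uf}d\gamma(f)$. The inequalities of Chebyshev and Jensen therefore give
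\begin{equation}\label{eq:shift}
\gamma(K+u)\ge\begin{cases}\frac14e^{-\|u\|^2/2-2\|u\|}&\text{if }\gamma(K)\ge1/2,\\ e^{-\|u\|^2/2}\gamma(K)&\text{if }K=-K.\end{cases}
\end{equation}
\item[$\diamond$] If $K,K'$ are closed, convex and symmetric, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ \cite{Royen14}.
\item[$\diamond$] A non-zero polynomial $P$ of degree at most two in a Gaussian vector satisfies $\Pb(|P|\le\varepsilon(\E P^2)^{1/2})\le C\sqrt\varepsilon$, with an absolute constant $C$ \cite{CW01}.
\end{itemize}

\begin{theorem}[Ground state energy {\cite[Theorem~2.12]{ABC13}, \cite[Proposition~3]{CS17}}]\label{thm:GS}
Let $d\ge4$ be even and let $h\in\Hs_d$ be random. Then $n^{-1/2}\max_\Sp h\to\sqrt{\alpha_d}$ in probability as $n\to\infty$.
\end{theorem}

In our normalization, \cite{CS17} gives the limit as $(d+z)/\sqrt{d(1+z)}$, where $z>0$ is the unique solution of $(1+z)\log(1+z)=z+z^2/d$. This is the equation for a critical point of the function minimized in \eqref{eq:alpha}. That function decreases near $0$ and tends to infinity, so its minimum is attained at this $z$ and equals $(d+z)^2/(d(1+z))$.

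For every fixed $k$, we also have $\E\max_\Sp|h_k|\le C_k\sqrt n$. By polarization, the operator norms of the derivatives of $h_k$ on $\Sp$ are at most $C_k\max_\Sp|h_k|$.

\subsection{Planting a first jet}\label{sec:plant}
Let $g$ be a random element of $\Hs_d$ or of $\Ys_d$, with covariance $\xi(\ip xy)$ on $\Sp$. For a form $h$ and $x\in\Sp$, define
\[
J_xh\coloneqq\frac{h(x)}{\sqrt{\xi(1)}}\,x+\frac{\grad^\perp h(x)}{\sqrt{\xi'(1)}}\in\R^n.
\]
Then $J_xg$ is a standard Gaussian vector. Given $0<\tau<1$ and $z_x\in\R^n$, let $L_x(g)$ be the density of $N(\sqrt\tau z_x,(1-\tau)I)$ with respect to $N(0,I)$, evaluated at $J_xg$. Under the probability measure $L_x\,d\gamma$, the form $g$ is Gaussian with mean $\sqrt\tau J_x^\tp z_x$ and covariance at most the identity. We put $\Lambda(x,y)\coloneqq\E[L_xL_y]$.

Suppose that $q=\ip xy\ne\pm1$. We use the orthonormal bases
\[
\Big(x,\tfrac{y-qx}{\sqrt{1-q^2}},\epsilon_3,\dots,\epsilon_n\Big)\text{ at }x,\qquad\Big(y,\tfrac{x-qy}{\sqrt{1-q^2}},\epsilon_3,\dots,\epsilon_n\Big)\text{ at }y,
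\]
where $\epsilon_3,\dots,\epsilon_n$ span $\{x,y\}^\perp$. Differentiating the covariance shows that the cross-covariance of $J_xg$ and $J_yg$ is the symmetric contraction $R=B\oplus\omega I_{n-2}$, where
\begin{equation}\label{eq:R}
\omega=\frac{\xi'(q)}{\xi'(1)},\quad B_{11}=\frac{\xi(q)}{\xi(1)},\quad B_{12}=\frac{\xi'(q)\sqrt{1-q^2}}{\sqrt{\xi(1)\xi'(1)}},\quad B_{22}=\frac{(1-q^2)\xi''(q)-q\xi'(q)}{\xi'(1)}.
\end{equation}

\begin{lemma}\label{lem:Mehler}
We have $L_x\le(1-\tau)^{-n/2}e^{|z_x|^2/2}$. If $z,z'$ are the coordinates of $z_x,z_y$ in the above bases and $z_\pm\coloneqq(z\pm z')/2$, then
\[
\Lambda(x,y)=\det(I-\tau^2R^2)^{-1/2}\exp\Big(z_+^\tp\tau R(I+\tau R)^{-1}z_+-z_-^\tp\tau R(I-\tau R)^{-1}z_-\Big).
\]
The exponent is at most $(|z|^2+|z'|^2)/4$, and the same bound holds for each block of $R$ separately.
\end{lemma}
\begin{proof}
Let $Z=\sqrt\tau J_xg+\sqrt{1-\tau}\,\zeta$ and $Z'=\sqrt\tau J_yg+\sqrt{1-\tau}\,\zeta'$, where $\zeta,\zeta'$ are standard Gaussian vectors independent of each other and of $g$. Let $\phi$ be the standard Gaussian density. By Bayes' rule, $L_x$ is the conditional density of $Z$ at $z$ given $g$, divided by $\phi(z)$. This proves the first assertion. It also shows that $\Lambda$ is the density of $(Z,Z')$ at $(z,z')$, divided by $\phi(z)\phi(z')$. The formula follows because $(Z\pm Z')/\sqrt2$ are independent with covariances $I\pm\tau R$. The last assertion holds because $s/(1+s)\le1/2$ for $|s|<1$.
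\end{proof}

\section{A criterion for g-convexity}
We call $f=\sum_{k\le d}h_k$ \emph{generic} if $\grad h_d$ has no zero on $\Sp$ and every critical point of $f$ is non-degenerate. Almost every polynomial is generic. Indeed, the first condition holds off the discriminant, and the second holds for almost every $h_1$ by Sard's theorem.

\begin{proposition}[Generic g-convex polynomials]\label{prop:criterion}
For a generic polynomial $f$ of degree $d\ge2$, the following are equivalent:
\begin{enumerate}[(a)]
\item $f$ is g-convex for a complete Riemannian metric.
\item $f$ is g-convex for a connection.
\item Every critical point of $f$ is a local minimum.
\item Either $d$ is odd and $f$ has no critical point, or $d$ is even, $h_d>0$ on $\Sp$ and $f$ has exactly one critical point.
\end{enumerate}
In particular, $A_{n,d}$ agrees with a semialgebraic set up to a null set.
\end{proposition}
\begin{proof}
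Clearly (a) implies (b). At a critical point we have $\Hess_\nabla f=D^2f$, so (b) implies (c), as in \cite[Proposition~3.1]{WY24}.

Assume (c). Since $|\grad f|\to\infty$ at infinity, there are finitely many critical points. Along a trajectory of the complete vector field $-\grad f/(1+|\grad f|^2)$, either $f\to-\infty$, or the trajectory accumulates at a critical point and hence converges to it. The basin of each minimum is open. The set of starting points with $f\to-\infty$ is also open, since it consists of the points whose trajectories pass below all critical values. As $\R^n$ is connected, $f$ has either no critical point, or exactly one, which is a global minimum.

In the second case $h_d\ge0$, so $d$ is even, and $h_d>0$ on $\Sp$ by genericity. The first case is impossible for even $d$. Indeed, $\grad h_d/|\grad h_d|$ is then an odd map of $\Sp$, so it has odd degree by Borsuk's theorem, and $\grad f/|\grad f|$ has the same degree on large spheres. This proves (d).

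Assume (d). If $d$ is odd, then $\grad f/|\grad f|^2$ is bounded. Its flow identifies $\R^n$ with $f^{-1}(0)\times\R$ and $f$ with the second coordinate, so a complete product metric gives (a).

If $d$ is even, then $f$ is proper. Let $\psi$ be a Morse chart at the minimum, so that $f=\min f+|\psi|^2$ there. A partition of unity gives a vector field $X$ with $Xf=2(f-\min f)$ which is the Euler field of $\psi$ near the minimum. Its flow $\Phi_t$ is complete. The point $\varphi(x)\coloneqq e^t\psi(\Phi_{-t}x)$ is independent of $t$ for large $t$, and $\varphi$ is a diffeomorphism of $\R^n$ with $f=\min f+|\varphi|^2$ (compare \cite[Theorem~1.1]{BCR26}). The pull-back of the Euclidean metric by $\varphi$ gives (a).
\end{proof}

\section{g-convex polynomials of even degree}\label{sec:even}
Throughout this section, $d\ge4$ is even. For a form $h$ of even degree $k$, write $h=\bar h\,|x|^k+h^\circ$ with $\bar h\coloneqq\int h\,d\sigma$. This decomposition is orthogonal. For random $h$, the mean $\bar h$ has law $N(0,\mu_k)$ and is independent of $h^\circ$. We shall see that raising $\bar h$ is much cheaper than changing the minimum of $h^\circ$.

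\begin{lemma}[Second moment I]\label{lem:even-moment}
Fix $0<a<\sqrt{\alpha_d}$ and $0<\tau<1$. In Subsection~\ref{sec:plant}, take the space $\Hs_d$ and $z_x=-a\sqrt n\,x$. Then
\[
\iint\ip xy^d\,(\Lambda(x,y)-1)\,d\sigma(x)\,d\sigma(y)=O(n^{1-d}).
\]
\end{lemma}
\begin{proof}
Here $\xi(q)=q^d$. By \eqref{eq:R}, we have $\omega=q^{d-1}$, and $B$ has trace $(d-1)q^{d-2}(1-q^2)$ and determinant $-q^{2d-2}$. Put
\[
w\coloneqq\tau q^{d-2},\qquad s\coloneqq\frac{1-q^2}{1-w^2q^2},\qquad\beta\coloneqq(d-1)ws.
\]
Then $\det(I\pm\tau B)=(1-w^2q^2)(1\pm\beta)$, and Lemma~\ref{lem:Mehler} gives
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{e^{na^2G}}{(1-w^2q^2)^{n/2}\sqrt{1-\beta^2}},\qquad G\coloneqq\frac{q^2w(1-w)}{(1-w^2q^2)(1+\beta)}=\frac{w(1-s)}{(1+w)(1+\beta)}.
\end{equation}
By the inequality of arithmetic and geometric means,
\[
0\le\beta\le\frac{\tau(d-1)q^{d-2}}{1+q^2+\dots+q^{2d-4}}\le\tau.
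\]
Therefore $(1+w)(1+\beta)-2w(1+(d-1)s)=(1-w)(1-\beta)\ge0$. Taking $z=1/s-1$ in \eqref{eq:alpha}, we obtain
\[
G\le\frac{1-s}{2(1+(d-1)s)}\le\frac{\log(1/s)}{2\alpha_d}.
\]
Let $\eta\coloneqq1-a^2/\alpha_d>0$. Since $1-q^2\ge(1-\tau^2)s$ and $s\le1-(1-\tau^2)q^2$, it follows that
\[
\Lambda\,(1-q^2)^{(n-3)/2}\le Cs^{(\eta n-3)/2}\le Ce^{-cnq^2}.
\]
Moreover, \eqref{eq:Lambda} gives $0\le\log\Lambda\le Cnq^d$, because $\beta^2\le Cq^{2d-4}$ and $d\ge4$. Hence $0\le\Lambda-1\le\Lambda\log\Lambda\le Cnq^d\Lambda$. The integral is thus at most $Cn^{3/2}\int q^{2d}e^{-cnq^2}dq=O(n^{1-d})$.
\end{proof}

The next proposition is applied with $T=I$ to g-convex polynomials, and with another operator to convex ones.

\begin{proposition}[Rigidity of the minimum]\label{prop:rigid}
Fix $\kappa>0$. For each $n$, let $T$ be a linear operator on $\Hs_d$ that commutes with $\mathrm O(n)$ and fixes $|x|^d$. Assume that its norm is bounded independently of $n$, and that $(T\ell_x^d)(x)=\kappa$ for $x\in\Sp$. If $h\in\Hs_d$ is random and $0<t<\kappa\sqrt{\alpha_d}$ is fixed, then
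\begin{equation}\label{eq:rigid}
\Pb\big(\min\nolimits_\Sp Th^\circ\ge-t\sqrt n\big)\le e^{-cn^d}.
\end{equation}
Consequently, $\Pb(Th\ge0)\le\exp\big(-(\kappa^2\alpha_d-o(1))\,n/(2\mu_d)\big)$.
\end{proposition}
\begin{proof}
Choose $a$ and $\tau$ in Lemma~\ref{lem:even-moment} with $\kappa a\sqrt\tau>t$, and define
\[
W(h)\coloneqq\int(L_x(h)-1)\,\ell_x^d\,d\sigma(x)\in\Hs_d.
\]
That lemma says that $\E\|W\|^2=O(n^{1-d})$. Let $K$ be the closed convex set of forms satisfying the inequality inside \eqref{eq:rigid}, and let $\pi(h)$ be the point of $K$ nearest to $h$.

For every $u\in\Hs_d$, the form $Tu^\circ$ has mean zero, because $T$ commutes with $\mathrm O(n)$. Hence $\ip{W}{Tu^\circ}=\int L_x\,(Tu^\circ)(x)\,d\sigma(x)$. Since $L_x\ge0$, $\E L_x=1$ and $\E[L_xh]=-a\sqrt{\tau n}\,\ell_x^d$, we get
\[
\E\ip{W}{T\pi(h)^\circ}\ge-t\sqrt n,\qquad\E\ip{W}{Th^\circ}=-a\sqrt{\tau n}\,(\kappa-\mu_d).
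\]
Subtracting and applying the Cauchy--Schwarz inequality gives
\[
c\sqrt n\le C\,(\E\|W\|^2)^{1/2}\,(\E\dist(h,K)^2)^{1/2}.
\]
Thus $\E\dist(h,K)^2\ge cn^d$, and \eqref{eq:rigid} follows from \eqref{eq:Maurey} and Jensen's inequality.

If $Th\ge0$, then $\bar h>t\sqrt n$ or $h\in K$. Therefore $\Pb(Th\ge0)\le e^{-t^2n/(2\mu_d)}+e^{-cn^d}$. Since $n/\mu_d\sim n^{d/2+1}/(d-1)!!=o(n^d)$, the last assertion follows by letting $t\to\kappa\sqrt{\alpha_d}$.
\end{proof}

\begin{theorem}[Density I]\label{thm:even}
For every even $d\ge4$,
\[
\lim_{n\to\infty}\frac{-\log\delta_{n,d}}{n^{d/2+1}}=\lim_{n\to\infty}\frac{-\log\gamma\{h\in\Hs_d:h\ge0\}}{n^{d/2+1}}=\frac{\alpha_d}{2\,(d-1)!!}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:criterion}, $\delta_{n,d}\le\Pb(h_d\ge0)$. Proposition~\ref{prop:rigid} with $T=I$ gives the required upper bound for this probability. It remains to bound $\delta_{n,d}$ from below.

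Fix $0<\varepsilon<1$ and constants $C_0,C_1$, to be chosen in this order. Consider the three independent events
\begin{enumerate}[(i)]
\item $\sqrt{\alpha_d}+2\varepsilon\le\bar h_d/\sqrt n\le\sqrt{\alpha_d}+3\varepsilon$;
\item $\bar h_2\ge C_1\sqrt n$;
\item on $\Sp$, we have $|h_d^\circ|\le(\sqrt{\alpha_d}+\varepsilon)\sqrt n$, $|h_2^\circ|\le C_0\sqrt n$, and $|h_k|\le C_0\sqrt n$ for $k\neq2,d$.
\end{enumerate}
The first has probability $\exp(-((\sqrt{\alpha_d}+2\varepsilon)^2+o(1))n/(2\mu_d))$. The second has probability $e^{-O(n^2)}$, and $n^2=o(n^{d/2+1})$. By Theorem~\ref{thm:GS}, the third has probability at least $1/2$ if $C_0$ is large.

On these events, write $f=\bar h_2|x|^2+\sqrt n\,F$. The homogeneous parts of $F$ are bounded on $\Sp$ independently of $n$ and $C_1$, and its leading form is at least $\varepsilon$ there. Hence there are constants $r_0$ and $C_2$, independent of $n$ and $C_1$, such that $\ip{x}{\grad F(x)}>0$ for $|x|\ge r_0$ and $D^2F(x)\succeq-C_2I$ for $|x|\le r_0$. Take $C_1>C_2$. Then all critical points of $f$ lie in a ball on which $D^2f\succ0$, so $f\in A_{n,d}$ almost surely on these events. Letting $\varepsilon\to0$ finishes the proof.
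\end{proof}

\begin{theorem}[Convexity versus g-convexity]\label{thm:convex}
Let $d\ge4$ be even, and put $\kappa\coloneqq2(1-1/d)^{d/2}\ge9/8$. There is a constant $C=C(d)$ such that, as $n\to\infty$, the density $\delta^{\mathsf e}_{n,d}$ of convex polynomials satisfies
\[
(\delta_{n,d})^{C}\le\delta^{\mathsf e}_{n,d}\le(\delta_{n,d})^{\kappa^2-o(1)}.
\]
\end{theorem}
\begin{proof}
Suppose that event (iii) above holds and that $\bar h_2,\bar h_d\ge C_1\sqrt n$. Then $D^2f(x)\succeq(C_1-C)\sqrt n\,(1+|x|^{d-2})I$. For large $C_1$, this gives $\delta^{\mathsf e}_{n,d}\ge\exp(-O(n^{d/2+1}))$, which is the first inequality.

For the second, work first in $\R^2$. Let $e=(1,0)$, choose a unit vector $u$ with $\ip ue^2=1-1/d$, and put $v=e-\frac{d-2}{d-1}\ip ue u$. For a binary form $P$ of degree $d$, define $\Psi(P)\coloneqq\frac12D^2P(u)[v,v]$. Since $|v|^2+(d-2)\ip uv^2=\ip ve=2/d$, we have
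\[
\Psi(|\cdot|^d)=1,\qquad\Psi(\ell_e^d)=\kappa.
\]
For $h\in\Hs_d$ and $x\in\Sp$, let $(Th)(x)$ be the average, over unit vectors $y\perp x$, of $\Psi$ applied to $(s_1,s_2)\mapsto h(s_1x+s_2y)$.

The functional $\Psi$ is a linear combination of $d+1$ evaluations on the unit circle. So $T$ is a linear combination of spherical mean operators, with coefficients independent of $n$. Each such operator acts on each summand $|x|^{d-j}\Ys_j$ by a scalar in $[-1,1]$. Hence $T$ satisfies the hypotheses of Proposition~\ref{prop:rigid}. If $f$ is convex, then so is $h_d=\lim_{r\to\infty}r^{-d}f(r\,\cdot)$, and therefore $Th_d\ge0$. Proposition~\ref{prop:rigid} and Theorem~\ref{thm:even} now give the second inequality.
\end{proof}

\section{g-convex polynomials of odd degree}\label{sec:odd}
In this section $d$ is odd, $p\coloneqq d-1$ and $\Omega\coloneqq n^{(d+1)/2}$. By Proposition~\ref{prop:criterion}, $\delta_{n,d}$ is the probability that a random polynomial has no critical point. The role of $|x|^d$ is now played by the forms $\ip bx|x|^p$. By \eqref{eq:norms},
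\begin{equation}\label{eq:odd-cost}
\big\|\ip bx|x|^p\big\|^2=\frac{t^2d}{\mu_{d+1}}\sim\frac{t^2\,\Omega}{(d-2)!!}\qquad\text{if }|b|^2=t^2dn.
\end{equation}
We show that, for $d\ge49$, the threshold for removing all critical points is $t^2=\log p$. One direction holds in every odd degree $d\ge3$.

\begin{lemma}[Removing critical points]\label{lem:odd-lower}
If $d\ge3$ is odd, $t>0$ and $t^2>\log p$, then
\[
-\log\delta_{n,d}\le\frac{(t^2+o(1))\,\Omega}{2\,(d-2)!!}.
\]
\end{lemma}
\begin{proof}
Fix a small $\varepsilon>0$, then a large $C_1$, and put
\[
u\coloneqq t\sqrt{dn}\,x_1|x|^p+C_1\sqrt n\,(x_1+x_1^d).
\]
By \eqref{eq:shift} and \eqref{eq:odd-cost}, it suffices to prove that $f+u$ has no critical point with probability at least $1/2$, where $f$ is random.

With probability at least $3/4$, we have $|\partial_1f|\le C_0\sqrt n(1+|x|^p)$ on $\R^n$. Also $\partial_1u\ge C_1\sqrt n(1+x_1^p)$. If $C_1$ is large, all critical points of $f+u$ then lie in
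\[
U\coloneqq\{x:|x|>1/\varepsilon,\ |x_1|<\varepsilon|x|\}.
\]
We show that the expected number of critical points in $U$ tends to zero.

Let $x=r\theta\in U$ with $\theta\in\Sp$. Put $a_r\coloneqq\sum_{k\le d}kr^{2k-2}$ and $b_r\coloneqq\sum_{k\le d}k(k-1)r^{2k-4}$. The covariance of $\grad f(x)$ is $a_rI+r^2b_r\theta\theta^\tp$. We have $a_r\le dr^{2p}/(1-\varepsilon^2)$ and $|\grad^\perp u(x)|^2\ge(1-\varepsilon^2)t^2dnr^{2p}$. So the density of $\grad(f+u)(x)$ at $0$ is at most
\begin{equation}\label{eq:KRdensity}
(2\pi a_r)^{-n/2}\exp\big(-(1-\varepsilon^2)^2t^2n/2\big).
\end{equation}

Now condition on $\grad(f+u)(x)=0$, and set $Y\coloneqq D^2(f+u)(x)/\sqrt{nb_r}$. The restriction $W$ of $D^2f(x)/\sqrt{nb_r}$ to $x^\perp$ is independent of $\grad f(x)$. It is a GOE matrix with off-diagonal variance $1/n$. The matrix $D^2u(x)/\sqrt{nb_r}$ is the sum of a matrix of rank at most two and a scalar matrix of norm at most $\varepsilon'\coloneqq C\varepsilon$, where $C$ depends only on $d$ and $t$. Thus $Y$ differs from $W\oplus0$ by this scalar matrix and a matrix of rank at most four. The least singular value of $Y$ is at most $|Y\theta|$. Weyl's inequalities for singular values therefore give
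\[
|\det Y|\le(\varepsilon')^{-4}\,|Y|^4\,|Y\theta|\,\prod_{i=1}^{n-1}(|\lambda_i(W)|+\varepsilon').
\]

Let $\tilde h_k$ be the homogeneous parts of $f+u$. At the critical point $x$, Euler's identity gives $D^2(f+u)(x)\,x=\sum_{k<d}(k-d)\grad\tilde h_k(x)$. Hence $|Y|+r|Y\theta|\le C\|f+u\|$. Conditionally, $f$ has mean of norm $O(\sqrt n)$ and covariance at most $I$. So each conditional moment of $\|f+u\|$ is bounded by a power of $n$, uniformly on $U$.

The logarithm of the product over $i$ is an $O(1/\varepsilon')$-Lipschitz function of standard Gaussian variables. By the semicircle law, its mean divided by $n$ converges to the integral of $\log(|\lambda|+\varepsilon')$ against the semicircle distribution on $[-2,2]$. This integral equals $-1/2+\eta$, where $\eta\to0$ as $\varepsilon\to0$. By Gaussian concentration and the Cauchy--Schwarz inequality, the conditional mean of $|\det Y|$ is at most $r^{-1}e^{(-1/2+\eta+o(1))n}$.

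Finally, $b_r/a_r\le p/r^2$, and $\Sp$ has area $(2\pi e/n)^{n/2}e^{o(n)}$. By \eqref{eq:KRdensity} and the Kac--Rice formula, the expected number of critical points in $U$ is at most
\[
\exp\Big(\frac n2\big(\log p-(1-\varepsilon^2)^2t^2+2\eta+o(1)\big)\Big)\int_{1/\varepsilon}^\infty\frac{dr}{r^2}.
\]
This tends to zero if $\varepsilon$ is small.
\end{proof}

For the converse, assume that $d\ge49$, and fix $t>0$ with $t^2<\log p$. Write $f=v+g$, where $g=g_d+g_p$ is the orthogonal projection of $f$ onto $\Ys_d\oplus\Ys_p$. Let $v_k$ be the homogeneous parts of $v$, and write $v_d=\ip bx|x|^p+v'$ with $v'\in\bigoplus_{3\le j\le d-2}|x|^{d-j}\Ys_j$. We call $v$ \emph{admissible} if
\[
|b|^2\le t^2dn,\qquad\|v'\|_2\le C_0n^{-1/2},\qquad\|v_{d-j}\|_2\le C_0n^{j/2}\quad(1\le j\le d).
\]

\begin{lemma}\label{lem:admissible}
For a suitable $C_0=C_0(d)$ and random $f$, the probability that $v$ is not admissible is at most $\exp\big(-(t^2-o(1))\Omega/(2(d-2)!!)\big)$.
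\end{lemma}
\begin{proof}
The variable $\|\ip bx|x|^p\|^2$ has the chi-square law with $n=o(\Omega)$ degrees of freedom. By \eqref{eq:odd-cost}, the first condition fails with a probability of the stated size.

By \eqref{eq:FH}, $\|v'\|_2$ has mean $O(n^{-1/2})$ and Lipschitz constant $O(n^{-(d+3)/4})$. Likewise, $\|v_{d-j}\|_2$ has mean at most $1$ and Lipschitz constant $O(n^{-(d-j)/4})$. Multiplied by $\sqrt\Omega$, these Lipschitz constants become $O(n^{-1/2})$ and $O(n^{(j+1)/4})=O(n^{j/2})$. So for large $C_0$, the other conditions fail with total probability at most $e^{-\Omega}$. This is negligible because $t^2<2(d-2)!!$.
\end{proof}

We now fix an admissible $v$ for each $n$, so that only $g$ is random. All estimates below are uniform in $v$. Let
\[
G\coloneqq\{x\in\Sp:|\ip bx|+|\grad v_d(x)-b|\le n^{1/4}\}.
\]
On $\Sp$ we have $\grad v_d(x)-b=p\ip bx\,x+\grad v'(x)$. By \eqref{eq:Bernstein}, both terms in the definition of $G$ have bounded mean square, so $\sigma(G)\to1$. We apply Subsection~\ref{sec:plant} to $g_d\in\Ys_d$, with
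\[
\tau\coloneqq1-n^{-12},\qquad z_x\coloneqq-J_xv_d/\sqrt\tau\quad(x\in G).
\]
Under $L_x\,d\gamma$, the vector $J_xh_d$ has law $N(0,n^{-12}I)$. Thus $x$ is almost a singular point of $h_d$.

\begin{lemma}[Second moment II]\label{lem:odd-moment}
With $q=\ip xy$ and $\hat q\coloneqq(q^2+1/n)^{1/2}$, we have
\[
\iint_{G\times G}\hat q^{\,2p}\,|\Lambda(x,y)-1|\,d\sigma(x)\,d\sigma(y)=O(n^{1-3p/2}).
\]
\end{lemma}
\begin{proof}
Put $S(q)\coloneqq1+q^2+\dots+q^{2p-2}$. We first prove that
\begin{equation}\label{eq:S}
\log S(q)\ge\frac{2q^p}{1+q^p}\,\log p,\qquad|q|\le1.
\end{equation}
The inequality of means gives $S(q)\ge1+(p-1)q^p$. With $s=2q^p/(1+q^p)$, it therefore suffices to show that
\[
\psi(s)\coloneqq\log(2+(p-2)s)-\log(2-s)-s\log p\ge0\quad\text{on }[0,1].
\]
We have $\psi(0)=\psi(1)=0$ and $\psi'(1)<2-\log p<0$. Since $\psi''$ is increasing, $\psi$ is concave on some $[0,s_0]$ and convex on $[s_0,1]$. On the second interval it is decreasing, hence non-negative. Concavity then gives non-negativity on the first. This proves \eqref{eq:S}.

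Choose $q_1\in(0,1)$ with $\log S(q_1)>t^2$, and a small $q_0\in(0,q_1)$. We use the notation of Lemma~\ref{lem:Mehler}. By \eqref{eq:Gegenbauer} and the definition of $G$, both $|z|^2$ and $|z'|^2$ are at most $(t^2+o(1))n$, and the last $n-2$ coordinates of $z_-$ have norm $O(n^{1/4})$. If $|q|\le q_1$, the projection of $b$ onto the span of $x,y$ has norm $O(n^{1/4})$. In that case the first two coordinates of $z$ and of $z'$ are also $O(n^{1/4})$.

Suppose that $|q|\le q_0$. By \eqref{eq:Gegenbauer} and \eqref{eq:R}, $|\omega|\le C\hat q^{\,p}$ and $|B|\le C\hat q^{\,p-1}$. Lemma~\ref{lem:Mehler} gives
\[
|\log\Lambda|\le C(n\hat q^{\,p}+\sqrt n\,\hat q^{\,p-1})\le Cn\hat q^{\,p}.
\]
If $q_0$ is small, it follows that $|\Lambda-1|\le Cn\hat q^{\,p}e^{nq^2/4}$. This range contributes at most $Cn^{3/2}\int\hat q^{\,3p}e^{-nq^2/8}dq=O(n^{1-3p/2})$.

It remains to show that the integral of $\Lambda$ over $|q|\ge q_0$ is exponentially small. Since $\omega(\pm1)=1$, the quotient $S_n\coloneqq(1-\omega^2)/(1-q^2)$ is a polynomial in $q$. By \eqref{eq:Gegenbauer}, it converges to $S\ge1$ uniformly on $[-1,1]$. Hence the determinant factor in Lemma~\ref{lem:Mehler}, multiplied by the density of $q$, is at most
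\[
\frac{\sqrt n}{1-\tau^2}\,\frac{S_n(q)^{-(n-2)/2}}{\sqrt{1-q^2}}=\frac{e^{o(n)}S(q)^{-n/2}}{\sqrt{1-q^2}}.
\]
The exponent in Lemma~\ref{lem:Mehler} is at most $nt^2q^p/(1+q^p)+o(n)$ for $q_0\le|q|\le q_1$, and at most $nt^2/2+o(n)$ for $|q|\ge q_1$. By \eqref{eq:S}, the inequality $t^2<\log p$ and the choice of $q_1$, the product of $\Lambda$ and the density of $q$ is at most $e^{-cn}(1-q^2)^{-1/2}$ in both ranges.
\end{proof}

Let $\Q$ be the probability measure $\sigma(G)^{-1}\mathbf 1_G(x)L_x(g)\,d\sigma(x)\,d\gamma(g)$ on pairs $(x,g)$. We write $X=O_\Q(a_n)$ if $X/a_n$ is bounded in $\Q$-probability as $n\to\infty$. Let $H$ be the restriction of the bilinear form $D^2h_d(x)$ to $x^\perp$, viewed as an operator on $x^\perp$.

\begin{lemma}[Local behavior at the planted point]\label{lem:local}
We have:
\begin{enumerate}[(a)]
\item $|\grad h_d(x)|=O_\Q(n^{-11/2})$ and $1/|h_p(x)|=O_\Q(1)$.
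\item $|D^ih_{d-j}(x)|=O_\Q(n^{(i+j)/2})$ for $i\ge1$ and $j\ge0$.
\item $\|H^{-1}\|_{\mathrm{op}}=O_\Q(\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $x$, the vector $J_xh_d$ has law $N(0,n^{-12}I)$, and $h_p(x)$ is Gaussian with variance $1+o(1)$. This proves (a).

The point $x$ is uniform on $G$. So the contribution of $v$ to (b) is bounded by \eqref{eq:Bernstein}, admissibility and Markov's inequality. Under $\gamma$, invariance and \eqref{eq:Bernstein} give $\E|D^ig_k(x)|^2\le Cn^i$ for $k=p,d$. Planting decreases the covariance and adds a mean of Frobenius norm $O(\sqrt n)$. This proves (b).

For (c), we adapt an argument from \cite{APSSS17}. Given $x$, choose a uniformly distributed orthonormal basis $\epsilon_1,\dots,\epsilon_{n-1}$ of $x^\perp$, independently of $g$. In this basis write
\[
H=\begin{bmatrix}H_{11}&w^\tp\\ w&M\end{bmatrix}.
\]
Under $\gamma$, the off-diagonal entries of $H$ have variance $\xi''(1)\to d(d-1)$. They are independent of one another, of the diagonal entries and of $J_xg_d$, because the reflections $\epsilon_i\mapsto-\epsilon_i$ force the relevant covariances to vanish. Consequently, under $\Q$, the matrices $M$ and $H$ are almost surely invertible. Moreover, given $x$, the basis, $H_{11}$ and $M$, the vector $w$ is Gaussian with covariance $\xi''(1)I$. Let $s^2$ be the conditional mean of $|M^{-1}w|^2$. Then
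\[
s^2\ge|M^{-1}|^2\ge(n-2)^2/|M|^2,
\]
so $1/s=O_\Q(1)$ by (b). The conditional variance of $w^\tp M^{-1}w$ is at least $2\xi''(1)s^2$. Markov's inequality and the small-ball inequality of \cite{CW01} now give
\[
|H^{-1}\epsilon_1|=\frac{(1+|M^{-1}w|^2)^{1/2}}{|H_{11}-w^\tp M^{-1}w|}=O_\Q(1).
\]
If $e$ is a unit eigenvector of $H$ for an eigenvalue of least modulus, then $|H^{-1}\epsilon_1|\ge\|H^{-1}\|_{\mathrm{op}}|\ip{e}{\epsilon_1}|$. Since $\epsilon_1$ is uniform given $(x,g)$, we have $1/|\ip e{\epsilon_1}|=O_\Q(\sqrt n)$, and (c) follows.
\end{proof}

\begin{proposition}[Stability of critical points]\label{prop:stable}
For large $n$ and every admissible $v$, the set $K$ of those $g\in\Ys_d\oplus\Ys_p$ for which $v+g$ is generic and has no critical point satisfies $\gamma(K)\le e^{-\Omega}$.
\end{proposition}
\begin{proof}
Suppose that this fails for infinitely many $n$. For these $n$, \eqref{eq:Maurey} gives $\dist(g,K)^2<8\Omega$ outside a set of Gaussian measure at most $e^{-\Omega}$. Using a countable dense subset of $K$, choose a measurable map $u=u(g)=u_d+u_p\in\Ys_d\oplus\Ys_p$ such that $\|u\|^2\le8\Omega$ everywhere and $g+u\in K$ outside that set. By Lemma~\ref{lem:Mehler}, $L_x\le e^{O(n\log n)}$. Hence
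\begin{equation}\label{eq:inK}
\Q(g+u\in K)\to1.
\end{equation}

We first show that $u$ is very small near the planted point. Let $\zeta,\zeta'$ be independent with law $N(0,I/n)$. For $k\in\{p,d\}$, put $N_x\coloneqq\E_\zeta[\ell_{x+\zeta}^k\otimes\ell_{x+\zeta}^k]$. The terms of the Taylor expansion of $u_k$ at $x$ are harmonic forms, so they are orthogonal for the Gaussian measure. Thus
\begin{equation}\label{eq:N}
\ip{N_x}{u_k\otimes u_k}=\E_\zeta\,u_k(x+\zeta)^2=\sum_{i=0}^k\frac{|D^iu_k(x)|^2}{i!\,n^i}.
\end{equation}
By \eqref{eq:FH}, the integral of \eqref{eq:N} over $\Sp$ is at most $C\|u_k\|_2^2\le Cn^{-p}\Omega$. Furthermore,
\[
0\le\ip{N_x}{N_y}=\E\ip{x+\zeta}{y+\zeta'}^{2k}\le C\hat q^{\,2p}.
\]
So Lemma~\ref{lem:odd-moment} gives $\E\|\int_G(L_x-1)N_x\,d\sigma\|^2=O(n^{1-3p/2})$. Writing $L_x=1+(L_x-1)$, we conclude that the $\Q$-mean of \eqref{eq:N} is at most
\[
C\Omega\,(n^{-p}+n^{1/2-3p/4})\le Cn^{(6-p)/4}\le Cn^{-21/2}.
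\]
The last step uses $p\ge48$. By \eqref{eq:N} and Taylor's formula,
\begin{equation}\label{eq:usmall}
\sup_{|\eta|\le n^{-1/2}}|\grad u_k(x+\eta)|=O_\Q(n^{-19/4}).
\end{equation}

We now find a critical point of $\tilde f\coloneqq v+g+u$, whose homogeneous parts we denote by $\tilde h_k$. For $(\eta,s)\in x^\perp\times\R$, define
\[
F(\eta,s)\coloneqq\sum_{j=0}^{p}s^j\grad\tilde h_{d-j}(x+\eta),\qquad A(\eta,s)\coloneqq H\eta+s\grad h_p(x).
\]
The equation $A(\eta,s)=y$ has the solution
\[
s=\frac{\ip yx}{p\,h_p(x)},\qquad\eta=H^{-1}(y-s\grad h_p(x)).
\]
By Lemma~\ref{lem:local}, $\|A^{-1}\|_{\mathrm{op}}=O_\Q(n^{3/2})$.

Let $\rho\coloneqq n^{-25/8}$. Euler's identity gives $D^2h_d(x)\eta=H\eta+p\ip{\grad h_d(x)}{\eta}x$. Expanding $F$ at the origin and using Lemma~\ref{lem:local} and \eqref{eq:usmall}, we obtain
\[
\sup_{|(\eta,s)|\le\rho}|F(\eta,s)-A(\eta,s)|=O_\Q\big(n^{-11/2}+n^{3/2}\rho^2+n^{-19/4}\big)=O_\Q(n^{-19/4}).
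\]
On this ball, therefore, $|A^{-1}(A-F)|=O_\Q(n^{-13/4})$ uniformly, and $n^{-13/4}=o(\rho)$. With $\Q$-probability tending to one, $A^{-1}(A-F)$ maps the ball into itself. By Brouwer's theorem it then has a fixed point $(\eta,s)$, which is a zero of $F$.

If $s=0$, then $\grad\tilde h_d(x+\eta)=0$, so $\tilde f$ is not generic. If $s\ne0$, then $(x+\eta)/s$ is a critical point of $\tilde f$. In both cases $g+u\notin K$, contradicting \eqref{eq:inK}.
\end{proof}

\begin{theorem}[Density II]\label{thm:odd}
For every odd $d\ge49$,
\[
\lim_{n\to\infty}\frac{-\log\delta_{n,d}}{n^{(d+1)/2}}=\frac{\log(d-1)}{2\,(d-2)!!}.
\]
\end{theorem}
\begin{proof}
Since $v$ and $g$ are independent, Lemma~\ref{lem:admissible} and Proposition~\ref{prop:stable} give
\[
\delta_{n,d}\le\exp\Big(-\frac{(t^2-o(1))\,\Omega}{2\,(d-2)!!}\Big)+e^{-\Omega}
\]
whenever $t^2<\log p$. Let $t^2\to\log p$ here and in Lemma~\ref{lem:odd-lower}.
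\end{proof}

\section{g-convex polynomials of large degree}\label{sec:degree}
In this section $n\ge1$ is fixed, $d$ is large, and $N\coloneqq d^{(n-1)/2}\log d$. A random polynomial has covariance $\mathcal K(x,y)=\sum_{k=0}^d\ip xy^k$. Outside the unit ball it varies at the angular scale $d^{-1/2}$, and it has about $\log d$ radial scales. This accounts for the two factors of $N$.

\begin{lemma}\label{lem:degree-upper}
We have $\delta_{n,d}\le Ce^{-cN}$.
\end{lemma}
\begin{proof}
Let $\theta$ range over a maximal $d^{-1/2}$-separated subset of $\Sp$, and let $J$ range over the powers of two in $[d^{1/4},d^{1/2}]$. To each pair we attach the \emph{site} consisting of the points
\[
x(s,w)\coloneqq\exp(e^s/J)\,\frac{\theta+w/\sqrt d}{|\theta+w/\sqrt d|},\qquad|s|\le1,\quad w\in\theta^\perp,\quad|w|\le1.
\]
The number of sites has order $N$. Put $Z(x)\coloneqq f(x)/\sqrt{\mathcal K(x,x)}$. Summing the geometric series shows that, uniformly over the sites, the covariance of $Z$ in the coordinates $(s,w)$ converges to
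\[
\sech\big((s-s')/2\big)\,e^{-|w-w'|^2/2}.
\]

Write $a=\log|x|$. The variance of $\partial_aZ$ equals the variance of $k\in\{0,\dots,d\}$ under weights proportional to $e^{2ak}$, which is $O(J^2)$. A unit angular derivative of $Z$ has variance at most $d$. So the first derivatives in $(s,w)$ have bounded variance, and the laws of these fields are tight in the space of continuous functions. The limiting stationary field has a positive spectral density, so its law has full support in that space.

Call a site \emph{marked} if $Z>1$ at its center and $Z<-1$ on its boundary. By the above, each site is marked with probability at least some $c_0>0$. Hence the set $E$ of polynomials for which at least a fraction $c_0/2$ of the sites are marked has $\gamma(E)\ge c_0/2$.

Next, let $x=e^a\vartheta$ and $y=e^{a'}\vartheta'$ lie in any two sites, with $\vartheta,\vartheta'\in\Sp$. Splitting the sum defining $\mathcal K$ at $k=d/2$ gives
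\[
\frac{|\mathcal K(x,y)|}{\sqrt{\mathcal K(x,x)\mathcal K(y,y)}}\le C\,\frac{\sqrt{aa'}}{a+a'}\Big(|\ip\vartheta{\vartheta'}|^{d/2}+e^{-c\sqrt d}\Big).
\]
Choose an arbitrary point $x_i$ in each site. For fixed $x$, the last factor has a bounded sum over the points $y=x_i$ belonging to any one value of $J$. The factor before it decays geometrically with the difference of the radial scales. So the correlation matrix of the variables $Z(x_i)$ has bounded absolute row sums, and hence bounded operator norm. This means that
\begin{equation}\label{eq:Bessel}
\sum_i\frac{u(x_i)^2}{\mathcal K(x_i,x_i)}\le C\|u\|^2\qquad\text{for all }u\in\R[x_1,\dots,x_n]_{\le d}.
\end{equation}

Suppose that $f\in E$ and that $f+u$ is generic and g-convex. Then $f+u$ has no local maximum. So every marked site contains a point $x_i$ with $u(x_i)^2\ge\mathcal K(x_i,x_i)$; otherwise $f+u$ would be positive at its center and negative on its boundary. By \eqref{eq:Bessel}, $\|u\|^2\ge cN$. The lemma follows by applying \eqref{eq:Maurey} to the set of generic g-convex polynomials.
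\end{proof}

\begin{lemma}\label{lem:degree-lower}
We have $\delta_{n,d}\ge e^{-CN}$.
\end{lemma}
\begin{proof}
For $\theta\in\Sp$ and $1\le k\le d$, put
\[
\begin{cases}
\mathcal D\coloneqq\sum_ix_i\partial_i,\quad s_k(\theta)\coloneqq k&\text{if $d$ is even},\\
\mathcal D\coloneqq|x|\,\partial_1,\quad s_k(\theta)\coloneqq\sqrt k+k|\theta_1|&\text{if $d$ is odd}.
\end{cases}
\]
Then $\mathcal Df(e^a\theta)=\sum_{k\ge1}e^{ak}\mathcal Dh_k(\theta)$, with independent summands. The standard deviation of $\mathcal Dh_k(\theta)$ is at most $s_k(\theta)$, and that of a unit angular derivative is at most $C\sqrt k\,s_k(\theta)$. Each $s_k$ varies by a bounded factor on a cap of radius $d^{-1/2}$. Also $s_k\le s_l\le(l/k)s_k$ for $k\le l$. Define
\[
V(a,\theta)^2\coloneqq\sum_{k=1}^ds_k(\theta)^2e^{2ak},\qquad a\ge-\log2.
\]

We first locate the dominant terms of this sum. Let $J\coloneqq\min(d,\lceil1/|a|\rceil)$, with $J=d$ if $a=0$. Let $I_a$ be the set of integers in $[J/2,J]$ if $a<1/d$, and in $(d-J/2,d]$ if $a\ge1/d$. Put $l\coloneqq\max I_a$. The set $I_a$ contains at least $cJ$ integers of the same parity as $d$, and $s_ke^{ak}\asymp s_le^{al}$ for $k\in I_a$. Comparison with geometric series gives
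\begin{equation}\label{eq:window}
V\asymp\sqrt J\,s_le^{al},\qquad\frac1{V^2}\sum_{k=1}^d(k-l)^2s_k^2e^{2ak}\le\begin{cases}CJ^2&\text{if }a\le1,\\ Ce^{-2a}&\text{if }a\ge1.\end{cases}
\end{equation}

Next we control $f$. Cover $\Sp$ by $O(d^{(n-1)/2})$ caps of radius $d^{-1/2}$. On the cap with center $\theta_0$, consider the field $\mathcal Df(e^a\theta)/V(a,\theta_0)$. It has bounded variance, and its unit angular derivatives have variance $O(d)$. The variance of its derivative in $a$ is at most a constant times the variance of $k$ under the weights $s_k(\theta_0)^2e^{2ak}/V(a,\theta_0)^2$. By \eqref{eq:window}, the corresponding standard deviation is bounded by a function of $a$ whose integral over $[-\log2,\infty)$ is $O(\log d)$. Divide this half-line into $O(\log d)$ intervals, on each of which the integral is at most one.

We obtain $O(N)$ cells covering $\{|x|\ge1/2\}$. By Dudley's bound, for a suitable $C_0$, the inequality $|\mathcal Df|\le C_0V$ holds throughout any given cell with probability at least $1/2$. Since $\E\|h_k\|$ grows polynomially in $k$, we may also assume that $|Df|+|D^2f|\le C_0$ on $\{|x|\le1/2\}$ with probability at least $1/2$. These events are closed, convex and symmetric. By \cite{Royen14}, their intersection $K$ has $\gamma(K)\ge e^{-CN}$.

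Finally, we construct a shift. For $1\le k\le d$ with $k\equiv d\pmod2$, put
\[
u_k\coloneqq|x|^k\quad(k\text{ even}),\qquad u_k\coloneqq\frac1{\mu_{k-1}}\int\sign(y_1)\,\ell_y^k\,d\sigma(y)\quad(k\text{ odd}).
\]
Their squared norms are at most $1/\mu_k$ and $1/\mu_{k-1}$, respectively, so $\|u_k\|^2\le Ck^{(n-1)/2}$. We claim that $\mathcal Du_k\ge cs_k$ on $\Sp$. This is clear if $k$ is even or $n=1$. Otherwise $\partial_1u_k(\theta)=k\,\E|y_1|$, where $y\in\Sp$ has density $\ip y\theta^{k-1}/\mu_{k-1}$. Write $y=q\theta+\sqrt{1-q^2}\,w$, where $w$ is a uniform unit vector in $\theta^\perp$, independent of $q$. The variable $q^2$ has the beta law with parameters $k/2$ and $(n-1)/2$. By the symmetry of $w$,
\[
\E|y_1|\ge\max\Big(|\theta_1|\,\E|q|,\ \E\sqrt{1-q^2}\;\E|w_1|\Big)\ge c\,(|\theta_1|+k^{-1/2}),
\]
which proves the claim. Now set
\[
u\coloneqq\sum_{\substack{1\le k\le d\\ k\equiv d\ (\mathrm{mod}\ 2)}}\big(k^{-1/2}+(d+1-k)^{-1/2}\big)u_k.
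\]
Then $\|u\|^2\le CN$. The coefficients with $k\in I_a$ are at least $cJ^{-1/2}$, so \eqref{eq:window} gives $\mathcal Du\ge cV$ on $\{|x|\ge1/2\}$. Moreover, on all of $\R^n$ we have $D^2u\succeq cI$ if $d$ is even, and $\partial_1u\ge c$ if $d$ is odd.

Let $C_1$ be large and let $f\in K$. Then $f+C_1u$ has no critical point in $\{|x|\ge1/2\}$. On $\{|x|\le1/2\}$, it has a positive definite Hessian if $d$ is even, and no critical point if $d$ is odd. By Proposition~\ref{prop:criterion} and \eqref{eq:shift}, $\delta_{n,d}\ge\gamma(K+C_1u)\ge e^{-CN}$.
\end{proof}

Lemmas~\ref{lem:degree-upper} and \ref{lem:degree-lower} together prove \eqref{eq:main2}.

\begin{theorem}[Density III]\label{thm:degree}
For every $n\ge1$, there are constants $0<c_n<C_n$ such that, for all sufficiently large $d$,
\[
\exp\big(-C_n\,d^{(n-1)/2}\log d\big)\le\delta_{n,d}\le\exp\big(-c_n\,d^{(n-1)/2}\log d\big).
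\]
\end{theorem}

\end{document}
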